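# How many random projections does a multiclass margin need?

Claude

*Autonomous unpublished manuscript*

## Abstract

For two classes, the number of Gaussian projections that keeps a dataset linearly separable is known: it concentrates at the statistical dimension of a cone. With more classes the same projection acts on several weight vectors, and that theory no longer applies. In this paper we find the threshold for every multiclass dataset, both for separability and for a prescribed margin. It is a matrix analogue Δ of the statistical dimension, for which we give matching primal and dual formulas. For a fixed number of classes the transition takes place within $O(\sqrt\Delta)$ projections of Δ, up to logarithmic factors, and the order $\sqrt\Delta$ cannot be improved. The result holds for every closed convex cone of matrices. It rests on a non-asymptotic Gaussian min-max comparison for matrix variables.

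## 1. Introduction

Balcan et al. (2006) showed that a large margin survives random projection, apart from a small fraction of errors. Shi et al. (2012) treated error free and multiclass margins. For $m$ points in $L$ classes with normalised margin $\gamma$, their bound asks for $O(\gamma^{-2}\ln(Lm))$ projections. They observed that it is conservative, since it takes a union bound over all points, and suggested that the geometry of the data should give a tighter answer.

For two classes the exact answer follows from Gordon (1988) and Amelunxen et al. (2014), as Bandeira et al. (2014) explained. Separability is equivalent to a uniformly random subspace missing a cone. For $L>2$ the cone consists of matrices, and the subspace consists of the matrices whose columns all lie in the kernel of the projection. This subspace is far from uniformly distributed, and neither Gordon's inequality nor the conic kinematic formula covers it.

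Our main contribution is a phase transition theorem for such subspaces. To every closed convex cone $C$ of $d\times k$ matrices we attach a number $\Delta(C)$. Let $N(C)$ be the number of Gaussian projections after which no nonzero matrix of $C$ is mapped to zero. We prove that, with high probability,

$$N(C)=\Delta(C)\pm\tilde O\big(k^2\sqrt{\Delta(C)+1}\big),$$

where $\tilde O$ hides logarithms of $d$, $k$ and $\Delta$. Nothing else is assumed about the cone.

Taking $k=L-1$ determines the number of projections needed by an arbitrary dataset when the classifier is trained after projection. We also show that, on data with interchangeable classes, the one-parameter method analysed by Shi et al. (2012) needs as many parameters, to leading order, as a separate weight vector for each class.

## 2. Motivation and Definitions

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\mathbb B$ for the unit ball of $|\cdot|$. A *standard Gaussian* matrix has independent $\mathcal N(0,1)$ entries. The letter $c$ denotes absolute constants, which may change between occurrences.

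For a closed convex cone $C$, let $C^\circ=\{W:\langle U,W\rangle\le0\ \forall U\in C\}$, and let $\Pi_C$ be the nearest point map. The *statistical dimension* of $C$ is $\delta(C)=\mathbb E|\Pi_C\Gamma|^2$, with $\Gamma$ standard Gaussian.

We use the margin of Crammer & Singer (2001). Whether it is positive does not depend on how the points or the weights are normalised jointly.

**Definition 1 (Multiclass margin)** *The margin of $S=\{(x_i\in\mathbb R^d,\,y_i\in\{1,\dots,L\})\}_{i=1}^m$ is*

$$\mu(S)=\max_{W=[w_1,\dots,w_L]\in\mathbb B}\ \min_{i,\ y\ne y_i}\langle w_{y_i}-w_y,x_i\rangle .$$

*The dataset is separable if $\mu(S)>0$.*

Let $T_S$ be the convex hull of the matrices $x_i(e_y-e_{y_i})^\top$ with $y\ne y_i$. Their rows are orthogonal to the all-ones vector, so we regard them as $d\times k$ matrices with $k=L-1$. By the minimax theorem,

$$\mu(S)=\min_{U\in T_S}|U|.\tag{1}$$

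Thus a linear map destroys separability exactly when it sends some $U\in T_S$ to zero.

**Definition 2 (Projection number)** *Let $g_1,g_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^d$, and let $G_n=[g_1,\dots,g_n]$. For a closed convex cone $C\subset\mathbb R^{d\times k}$,*

$$N(C)=\min\{n\ge0:\ G_n^\top U\ne0\text{ for all }U\in C\setminus\{0\}\}.$$

One might hope to find $N(C)$ by reduction to binary problems. A simple example shows that the usual reductions give the wrong answer. Split $m$ orthonormal points equally into three classes. Separating each pair of classes takes about $m/3$ projections, and separating each class from the rest takes about $m/2$. We will see in Section 5 that multiclass separability takes about $5m/12$.

The correct quantity is the following.

**Definition 3 (Matrix dimension)** *Let $\Gamma\in\mathbb R^{d\times k}$ be standard Gaussian. The matrix dimension of $C$ is*

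$$\Delta(C)=\inf\big\{\|\mathbb E\,\Xi^\top\Xi\|:\ (\Gamma-\Xi)A\in C^\circ\text{ almost surely}\big\},$$

*where $A$ ranges over deterministic invertible $k\times k$ matrices, and $\Xi$ over square integrable random $d\times k$ matrices.*

When $C$ is generated by $T_S$, the cone $C^\circ$ consists of the classifiers that make no error, ties being allowed. So $\Delta$ measures the smallest correction that turns a random classifier into an error free one, in the best coordinates for the class scores.

The choice $\Xi=\Gamma$ gives $\Delta(C)\le d$. Replacing $\Xi$ by $\mathbb E[\Xi\mid\Gamma]$ shows that $\Xi$ may be taken to be a function of $\Gamma$.

### 2.1. Earlier thresholds

Amelunxen et al. (2014) proved that $N(C)$ concentrates at $\delta(C)$ when $k=1$. For several classes, Bandeira et al. (2014) take a union bound over pairs, and Kabán & Durrant (2017) use one-versus-all classifiers.

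The convex Gaussian min-max theorem (Thrampoulidis et al., 2015) concerns vector variables, which limits its use for multiclass problems (Thrampoulidis et al., 2020). Matrix-valued estimators have since been analysed by message passing (Loureiro et al., 2021), by the Kac–Rice formula (Asgari et al., 2025), and by an extension of the min-max theorem to repeated features (Bosch & Panahi, 2025). Those works describe high-dimensional limits of estimation problems under regularity assumptions. To our knowledge, no threshold was known for an arbitrary cone of matrices or an arbitrary multiclass dataset.

Our proof borrows the adaptive interpolation of Barbier & Macris (2019), and the principle that strong convexity makes overlaps concentrate (Barbier et al., 2022). An operator norm constraint on the covariance of a correction also appears in the projection pursuit results of Montanari & Zhou (2024). The additional difficulty here is that a general cone provides no smoothness, no strong convexity and no bound on the conditioning of its solutions.

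## 3. The Threshold for Margin Preservation

In this section we prove the threshold theorem and apply it to margins. We use two standard facts about a $b$-Lipschitz function $f$ of a standard Gaussian vector (Boucheron et al., 2013). Each tail of $f-\mathbb Ef$ beyond $bt$ has probability at most $e^{-t^2/2}$. Also $\operatorname{Var}f\le b^2$, so that $\mathbb Ef\ge(\mathbb Ef^2)^{1/2}-b$ when $f\ge0$.

Definition 3 gives upper bounds on $\Delta$. We first describe the matching lower bounds.

**Lemma 4 (Duality)** *A certificate of level $\lambda>0$ consists of a matrix $B\in\mathbb R^{r\times k}$ of rank $r\ge1$ and a function $Z\in\mathbb R^{d\times r}$ of a standard Gaussian $\Gamma'\in\mathbb R^{d\times r}$, such that*

$$ZB\in C\ \text{a.s.},\qquad \mathbb EZ^\top Z\preceq I,\qquad \mathbb E\,\Gamma'^\top Z=\sqrt\lambda\,I.\tag{2}$$

*A certificate exists for every $0<\lambda<\Delta(C)$, and for no $\lambda>\Delta(C)$.*

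**Proof of Lemma 4.** View a random $d\times k$ matrix $\Xi$ as the operator $u\mapsto\Xi u$ from $\mathbb R^k$ to the Hilbert space of square integrable random vectors. Then $\Xi^*U=\mathbb E\,\Xi^\top U$. Write $\|\Xi\|_{\rm op}=\|\Xi^*\Xi\|^{1/2}$.

Suppose that (2) holds and that $(A,\Xi(\Gamma))$ is admissible in Definition 3. Write $AB^\top=OR$, where $O$ has orthonormal columns and $R\succ0$, and take $\Gamma'=\Gamma O$. Then

$$0\ge\mathbb E\langle ZB,(\Gamma-\Xi)A\rangle=\sqrt\lambda\operatorname{tr}R-\operatorname{tr}(Z^*\Xi OR)\ge(\sqrt\lambda-\|\Xi\|_{\rm op})\operatorname{tr}R .$$

Hence $\lambda\le\Delta(C)$.

Now let $0<\lambda<\Delta(C)$ and $\epsilon>0$, and let $\Gamma_0$ be an independent copy of $\Gamma$. Minimise

$$\mathbb E\big|\Pi_C\big((\Gamma-\Xi)A+\Gamma_0\big)\big|^2+\epsilon|A|^2$$

over all $A\in\mathbb R^{k\times k}$ and all $\Xi$ with $\|\Xi\|_{\rm op}^2\le\lambda$. A minimiser exists. Indeed, along a subsequence of a minimising sequence, $A$ converges and $\Xi$ converges weakly, and the first term is convex and continuous in $(\Gamma-\Xi)A$.

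Let $U=\Pi_C((\Gamma-\Xi)A+\Gamma_0)$ at the minimiser. Comparison with $A=0$ gives $\mathbb E|U|^2+\epsilon|A|^2\le dk$.

We check that $U$ is not small. Put $\hat A=(A^\top A+I)^{1/2}$. The matrix $(\Gamma A+\Gamma_0)\hat A^{-1}$ is standard Gaussian, and $(\Gamma-\Xi)A+\Gamma_0-U\in C^\circ$ by Moreau's decomposition. So $\hat A$ and the correction $(\Xi A+U)\hat A^{-1}$ are admissible in Definition 3. Therefore

$$\|U\|_{\rm op}\ge\sqrt{\Delta(C)}-\sqrt\lambda.\tag{3}$$

Stationarity in $A$ gives

$$\Gamma^*U+\epsilon A=\Xi^*U.\tag{4}$$

This holds for every feasible $\Xi$ with the same product $\Xi A$, because each of them gives a minimiser. In particular, we may assume that $\Xi$ vanishes on the orthogonal complement of the range of $A$.

Let $\mathcal T=\{z:\Xi\Xi^*z=\lambda z\}$. We claim that the range of $U$ lies in $\mathcal T$. There are two cases.

- If $A$ is singular, take a unit vector $a$ with $a^\top A=0$, so that $\Xi a=0$. For small $z\perp\mathcal T$, the operator $\Xi'=\Xi+za^\top$ satisfies $\Xi'\Xi'^*=\Xi\Xi^*+zz^*\preceq\lambda I$ and $\Xi'A=\Xi A$. Applying (4) to both $\Xi$ and $\Xi'$ gives $z^*U=0$.

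- If $A$ is invertible, let $U^\perp$ be the part of $U$ orthogonal to $\mathcal T$, and put $\Xi_t=\Xi+tU^\perp A^{-1}$. The operator $\Xi$ maps the $\lambda$-eigenspace of $\Xi^*\Xi$ into $\mathcal T$. So the term of $\Xi_t^*\Xi_t$ linear in $t$ vanishes as a quadratic form on that eigenspace, and $\|\Xi_t\|^2_{\rm op}\le\lambda+O(t^2)$. Scaling by $1-O(t^2)$ makes $\Xi_t$ feasible. The objective then has derivative $-2\mathbb E|U^\perp|^2$ at $t=0$, so $U^\perp=0$.

The claim and (4) give

$$(\Gamma^*U+\epsilon A)^\top(\Gamma^*U+\epsilon A)=\lambda\,U^*U .$$

Let $\epsilon\to0$ along a sequence on which $U$ converges weakly. Then $\epsilon A\to0$, and the limit, again called $U$, lies in $C$ almost surely. The matrix $M=\Gamma^*U$ is nonzero by (3), and $M^\top M\succeq\lambda U^*U$ by weak lower semicontinuity.

Write $M=OB$, where $O$ has $r=\operatorname{rank}M$ orthonormal columns. Since $U$ vanishes on $\ker M=\ker B$, we have $U=UB^+B$, with $B^+$ the pseudoinverse. Then $\Gamma'=\Gamma O$ and $Z=\sqrt\lambda\,\mathbb E[UB^+\mid\Gamma']$ satisfy (2). ∎

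The next theorem takes the place of Gordon's inequality. It bounds a min-max problem coupled by a Gaussian matrix using two uncoupled problems.

**Theorem 5 (Matrix comparison)** *Let $D\ge\max\{p,q,k,3\}$, $1\le\kappa\le D$ and $0<\tau\le1$. Consider pairs of $k\times k$ matrices with $0\preceq P\preceq3I$, $Q\succeq0$ and $\operatorname{tr}Q\le1$. Let $\mathcal X\subset\mathbb R^{p\times k}$ and $\mathcal Y\subset\mathbb R^{q\times k}$ be nonempty compact convex subsets of the unit balls, depending continuously on $(P,Q)$ in the Hausdorff metric. Let $G\in\mathbb R^{p\times q}$, $\Gamma\in\mathbb R^{p\times k}$ and $H\in\mathbb R^{q\times k}$ be independent standard Gaussian matrices, and put*

$$\Psi=\min_{X\in\mathcal X}\max_{Y\in\mathcal Y}\big[\langle X,GY\rangle+\tau\langle X,\Gamma\rangle\big],$$

$$\alpha=\mathbb E\min_{X\in\mathcal X}\Big[\langle X,\Gamma(P+\tau^2I)^{1/2}\rangle+\frac\kappa2|X|^2\Big]+\frac\kappa2\operatorname{tr}P,$$

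$$\beta=\mathbb E\max_{Y\in\mathcal Y}\Big[\langle Y,HQ^{1/2}\rangle-\frac\kappa2|Y|^2\Big]-\frac\kappa2\operatorname{tr}Q.$$

*Then for some deterministic pair $(P,Q)$,*

$$\mathbb E\Psi\ \ge\ \alpha+\beta-c\,k\ln D\,\ln(2+\kappa).$$

We prove it in Section 4. The sets may depend on $(P,Q)$, which will let us choose coordinates adapted to that pair.

Theorem 5 will show that a cone of solutions is narrow at the threshold. A few more projections then remove it completely. For that step a crude bound is enough, and we use the symmetrisation argument familiar from the small ball method (Mendelson, 2015).

**Lemma 6 (Removing a narrow cone)** *Let $\mathcal N\subset\mathbb R^{p\times k}$ be a closed cone with width $w(\mathcal N)=\mathbb E\max_{X\in\mathcal N\cap\mathbb B}\langle X,\Gamma\rangle$. Let $F\in\mathbb R^{p\times\ell}$ be standard Gaussian, where $\ell\ge c\,(w(\mathcal N)^2+k+t^2)$. With probability at least $1-e^{-t^2/2}$, no nonzero $X\in\mathcal N$ satisfies $F^\top X=0$.*

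**Proof of Lemma 6.** Let $f_i$ be the columns of $F$, and let $X$ range over the elements of $\mathcal N$ with $|X|=1$. The singular value decomposition and concavity of the square root give $\mathbb E|X^\top f_i|\ge\sqrt{2/\pi}$.

Let $\xi\in\mathbb R^\ell$ and $H\in\mathbb R^{\ell\times k}$ be standard Gaussian and independent of $F$. Gaussian symmetrisation, followed by two applications of the Sudakov–Fernique inequality (Vershynin, 2018), gives

$$\begin{aligned}\mathbb E\max_X\sum_i\big(\mathbb E|X^\top f_i|-|X^\top f_i|\big)&\le\sqrt{2\pi}\,\mathbb E\max_X\sum_i\xi_i|X^\top f_i|\\&\le\sqrt{2\pi}\,\mathbb E\max_X\langle X,FH\rangle\\&\le\sqrt{2\pi}\,\mathbb E\|H\|\,w(\mathcal N).\end{aligned}$$

The second step conditions on $F$ and the third on $H$. Since $\mathbb E\|H\|\le\sqrt\ell+\sqrt k$, the variable $\min_X\sum_i|X^\top f_i|$ has mean at least $\ell/2$ when $c$ is large. It is $\sqrt\ell$-Lipschitz in $F$, so it is positive with the stated probability. ∎

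We can now prove the main result.

**Theorem 7 (Sharp threshold)** *Let $C\subset\mathbb R^{d\times k}$ be any closed convex cone, let $\Delta=\Delta(C)$, and let $t\ge0$. Put*

$$\Lambda=k\ln(3dk)\ln(2+\Delta)+t .$$

*With probability at least $1-4e^{-t^2/2}$,*

$$|N(C)-\Delta|\le c\,\big(k\Lambda\sqrt\Delta+\Lambda^2\big).\tag{5}$$

**Proof of Theorem 7.** Both directions use Theorem 5 for an integer $n$ with $1\le n\le\Delta+1$, and with

$$D=3dk,\qquad\kappa=\sqrt n,\qquad\tau^2=\min\{1,\Lambda/(\kappa k)\}.$$

We begin with two common steps.

First, suppose that $\mathcal Y$ is the intersection of a closed convex cone with $\mathbb B$. The function $f=\max_{Y\in\mathcal Y}\langle Y,HQ^{1/2}\rangle$ is nonnegative and 1-Lipschitz in $H$. Multiplying its maximiser by a fixed $y\in[0,1]$ shows that

$$\mathbb Ef^2\ge\kappa^2y^2\quad\Longrightarrow\quad\beta\ge\frac\kappa2(y^2-\operatorname{tr}Q)-1.\tag{6}$$

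Second, suppose that $\mathcal X$ and $\mathcal Y$ both have this form, and that

$$\alpha+\beta\ge-\kappa k\tau^2-1.\tag{7}$$

Let $\mathcal N$ be the cone generated by those $X\in\mathcal X$ with $\max_{Y\in\mathcal Y}\langle X,GY\rangle=0$. Then $\tau w(\mathcal N)\le-\mathbb E_\Gamma\Psi$. The right side is 1-Lipschitz in $G$, and its mean is at most $\kappa k\tau^2+c\Lambda$ by Theorem 5. With probability at least $1-e^{-t^2/2}$, therefore,

$$w(\mathcal N)^2\le c\Lambda^2/\tau^2\le c\,(\kappa k\Lambda+\Lambda^2).$$

By Lemma 6 there is a deterministic integer $\ell\le c(k\Lambda\sqrt\Delta+\Lambda^2)$ such that, for an independent standard Gaussian $F\in\mathbb R^{p\times\ell}$,

$$\Pr\big(F^\top X\ne0\text{ for all }X\in\mathcal N\setminus\{0\}\big)\ge1-2e^{-t^2/2}.\tag{8}$$

*Upper bound.* Take $n=\lfloor\Delta\rfloor+1$, and an admissible pair $(A,\Xi)$ with $\mathbb E\,\Xi^\top\Xi\preceq nI$. Replacing $C$ by $CA^\top$ does not change $N(C)$, so we may assume that $A=I$. Apply Theorem 5 with $p=d$, $q=n$ and

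$$T=(P+\tau^2I)^{1/2},\qquad\mathcal X=CT^{-1}\cap\mathbb B,\qquad\mathcal Y=\mathbb B.$$

These sets vary continuously because $T$ is invertible. For $X\in\mathcal X$ we have $XT\in C$, and hence $\langle X,\Gamma T\rangle\le\langle X,\Xi T\rangle$. Since $\Gamma$ and $-\Gamma$ have the same law,

$$\alpha\ge-\frac{\mathbb E|\Xi T|^2}{2\kappa}+\frac\kappa2\operatorname{tr}P\ge-\frac{\kappa k\tau^2}2.$$

Also $\mathbb Ef^2=\kappa^2\operatorname{tr}Q$, so $\beta\ge-1$ by (6). Thus (7) holds. Here $\mathcal N=\{X\in CT^{-1}:G^\top X=0\}$. So (8) says that the $n+\ell$ columns of $[G,F]$ annihilate no nonzero element of $C$. Hence $N(C)\le\Delta+1+\ell$ with probability at least $1-2e^{-t^2/2}$.

*Lower bound.* We may assume that $\Delta>1$. Take $n=\lceil\Delta\rceil-1$ and a certificate $(B,Z)$ of level $n$ from Lemma 4. Let $C'=\{Z'\in\mathbb R^{d\times r}:Z'B\in C\}$. Apply Theorem 5 with $r$ columns, $p=n$, $q=d$ and

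$$T=(Q+\tau^2I)^{1/2},\qquad\mathcal X=\mathbb B,\qquad\mathcal Y=C'T\cap\mathbb B.$$

Dropping the constraint on $X$ gives $\alpha\ge-\kappa r\tau^2/2$.

To bound $\beta$, note that $f^2=\max_{Y\in C'T}[2\langle Y,HQ^{1/2}\rangle-|Y|^2]$. The choice $Y=\kappa Z(H)T$ and (2) give

$$\mathbb Ef^2\ge2\kappa^2\operatorname{tr}(TQ^{1/2})-\kappa^2\operatorname{tr}T^2\ge\kappa^2(\operatorname{tr}Q-r\tau^2).$$

By (6) with $y^2=(\operatorname{tr}Q-r\tau^2)_+$, we get $\beta\ge-\kappa r\tau^2/2-1$. So (7) holds again, now with

$$\mathcal N=\{X\in\mathbb R^{n\times r}:G^\top XT\in C'^\circ\}.$$

If $n\le\ell$, the lower bound in (5) is trivial. Otherwise let the columns of $E$ be an orthonormal basis of $\ker F^\top$. Then $G^\top E$ is a standard Gaussian $d\times(n-\ell)$ matrix, which we may identify with $G_{n-\ell}$. On the event in (8),

$$G_{n-\ell}V\in C'^\circ\quad\Longrightarrow\quad V=0.\tag{9}$$

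Put $j=n-\ell-1$, and suppose that $G_j^\top$ annihilates no nonzero element of $C'$. Then the convex cone $C'^\circ+G_j\mathbb R^{j\times r}$ has polar $\{0\}$, so it is the whole space. It contains $g_{j+1}e_1^\top$, so $G_jV+g_{j+1}e_1^\top\in C'^\circ$ for some $V$. This contradicts (9).

Hence $G_j^\top Z'=0$ for some nonzero $Z'\in C'$, and $Z'B$ is a nonzero element of $C$ annihilated by $G_j^\top$. Thus $N(C)\ge n-\ell\ge\Delta-1-\ell$ with probability at least $1-2e^{-t^2/2}$. ∎

The application to margins is now direct. Let $\mathsf P_n$ be the orthogonal projection onto the span of $g_1,\dots,g_n$, and let $\mathbf R=G_n^\top/\sqrt n$ be the usual Gaussian projection.

**Theorem 8 (Multiclass margin preservation)** *Let $S$ be any dataset with $L$ classes, and let $0\le\gamma<\mu(S)$. Let $C_{S,\gamma}$ be the cone generated by $T_S+\gamma\mathbb B$. Let $\Delta=\Delta(C_{S,\gamma})$, and let $\omega$ be the right side of (5) with $k=L-1$. With probability at least $1-4e^{-t^2/2}$,*

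$$\mu(\mathsf P_nS)>\gamma\ \text{ for all }n\ge\Delta+\omega,\qquad\mu(\mathsf P_nS)\le\gamma\ \text{ for all }n<\Delta-\omega .$$

*For $\gamma=0$ the same holds with $\mathbf R$ in place of $\mathsf P_n$.*

**Proof of Theorem 8.** By (1), the compact convex set $T_S+\gamma\mathbb B$ does not contain zero, so the cone it generates is closed. For $U\in T_S$, the set $U+\gamma\mathbb B$ contains a matrix annihilated by $G_n^\top$ exactly when $|\mathsf P_nU|\le\gamma$. By (1) again, $\mu(\mathsf P_nS)>\gamma$ if and only if $n\ge N(C_{S,\gamma})$. Apply Theorem 7. The last claim holds because $\mathbf R$ and $\mathsf P_n$ have the same kernel. ∎

Theorem 8 also describes positive margins under $\mathbf R$. For $n\le d$, the singular values of $G_n$ lie in $\sqrt d\pm(\sqrt n+t)$ with probability at least $1-2e^{-t^2/2}$. By (1),

$$\mu(\mathbf RS)=\Big(1\pm\frac{\sqrt n+t}{\sqrt d}\Big)\sqrt{\frac dn}\ \mu(\mathsf P_nS).$$

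Padding the data with zeros increases $d$ without changing the law of $\mathbf RS$. This makes the first factor as close to one as desired, and $d$ enters $\omega$ explicitly only through its logarithm.

We next consider the one-parameter method. It draws an independent Gaussian matrix $\mathbf R_y$ for each class and scores class $y$ by $\langle v,\mathbf R_yx\rangle$, with a single vector $v\in\mathbb R^n$. This projects the matrices of $T_S$ as vectors of length $dL$. By Amelunxen et al. (2014), its separability threshold is therefore $\delta(C_{S,0})$.

Call the classes *interchangeable* if every permutation of them is induced by an orthogonal map of the data.

**Theorem 9 (Symmetry and the one-parameter method)** *Suppose that $OC\rho^\top=C$ for a family of pairs $(O,\rho)$ of orthogonal matrices, and that the matrices $\rho$ have no common invariant subspace other than $\{0\}$ and $\mathbb R^k$. Then $\Delta(C)=\delta(C)/k$. In particular, $\Delta=\delta$ when $k=1$. For a separable dataset with interchangeable classes,*

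$$\delta(C_{S,0})=(L-1)\,\Delta(C_{S,0}).$$

**Proof of Theorem 9.** Let $\Xi=\Pi_C\Gamma$ and $\lambda=\delta(C)/k$. The matrices $\mathbb E\,\Xi^\top\Xi$ and $\mathbb E\,\Gamma^\top\Xi$ both have trace $\delta(C)$ and commute with every $\rho$. Both are symmetric. For the second this follows from Gaussian integration by parts, since $\Pi_C$ is a gradient. Their eigenspaces are invariant under every $\rho$, so both equal $\lambda I$.

The pair $(I,\Xi)$ is admissible, so $\Delta(C)\le\lambda$. If $\lambda>0$, then $B=I$ and $Z=\Xi/\sqrt\lambda$ form a certificate, so $\Delta(C)\ge\lambda$ by Lemma 4. Finally, the permutations of the classes act irreducibly on the vectors orthogonal to the all-ones vector. ∎

A classifier on $n$ shared projections has $(L-1)n$ free parameters. For such data the two methods therefore reach separability at the same parameter count, to leading order. Storing a single vector saves no memory.

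## 4. Matrix Comparison

The proof of Theorem 5 gradually replaces the matrix $G$ by two independent Gaussian fields. We first record how a regularised saddle point responds to its inputs.

**Lemma 10 (Saddle point)** *Let $\mathcal X,\mathcal Y$ be nonempty compact convex subsets of the unit balls, let $\sigma>0$, and let $K\succeq\sigma I$. Put*

$$\Phi(\hat G,a,h)=\min_{X\in\mathcal X}\max_{Y\in\mathcal Y}\Big[\langle X,\hat GY\rangle+\langle X,a\rangle+\langle Y,h\rangle+\frac12|XK^{1/2}|^2-\frac\sigma2|Y|^2\Big].$$

*(i) The saddle point $(X,Y)$ is unique, and $\nabla\Phi=(XY^\top,X,Y)$. The saddle points for two inputs satisfy*

$$\big(|(X-X')K^{1/2}|^2+\sigma|Y-Y'|^2\big)^{1/2}\le\frac{\sqrt2\,|\hat G-\hat G'|+|(a-a',h-h')|}{\sqrt\sigma}.$$

*(ii) At almost every input, define symmetric $k\times k$ matrices by*

$$u^\top\chi_Xu=-\sum_{i\le p}\langle e_iu^\top,\partial_aX[e_iu^\top]\rangle,\qquad u^\top\chi_Yu=\sum_{j\le q}\langle e_ju^\top,\partial_hY[e_ju^\top]\rangle .$$

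*Then $0\preceq\chi_X\preceq(p/\sigma)I$ and $0\preceq\chi_Y\preceq(q/\sigma)I$, and*

$$\Big|\sum_{i,j}\frac{\partial^2\Phi}{\partial\hat G_{ij}^2}+\operatorname{tr}(\chi_XY^\top Y)-\operatorname{tr}(\chi_YX^\top X)\Big|\le\frac{2k}\sigma.\tag{10}$$

**Proof of Theorem 5.** Let $c_0$ be a large absolute constant. For $s\in[0,1]$, put

$$\kappa_0=c_0k\ln D,\qquad\kappa_s=\kappa_0+\kappa s,\qquad\theta=\frac{\kappa_0}{2\kappa_s},\qquad\eta=D^{-4}.$$

Consider Lipschitz paths $(P_s,Q_s,B_s)$ of symmetric $k\times k$ matrices that start at zero and satisfy, almost everywhere,

$$0\preceq\dot P\preceq3I,\qquad\dot Q\succeq0,\quad\operatorname{tr}\dot Q\le1,\qquad\dot B\succeq0,\quad\operatorname{tr}\dot B\le D^6.\tag{11}$$

Given such a path, use the sets $\mathcal X,\mathcal Y$ that belong to $(P,Q)=(P_1,Q_1)$. Let $\phi(s)=\mathbb E\Phi$, where $\Phi$ is as in Lemma 10 with $\sigma=\kappa_s$, $K=K_s=\kappa_sI+B_s$ and

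$$\hat G=\sqrt{1-s}\,G,\qquad a=\Gamma(P_s+\tau^2I)^{1/2},\qquad h=H(Q_s+\eta I)^{1/2}.$$

*Step 1: choice of the path.* At time $s$, let

$$\Sigma_X=\mathbb EX^\top X,\qquad\Sigma_Y=\mathbb EY^\top Y,\qquad\tilde\chi=K^{-1/2}(\mathbb E\chi_Y)K^{-1/2},$$

$$\Sigma=(1-\theta)\Sigma_X+\eta I,\qquad M=K^{1/2}\Sigma K^{1/2},\qquad J=(I-M)_+,$$

where $(\cdot)_+$ is the positive part of a symmetric matrix. We want the path to solve

$$\begin{aligned}\dot P&=(1+\theta)\Sigma_Y+(2/\kappa_s)I,\\ \dot Q&=K^{-1/2}(M-I)_+K^{-1/2},\\ \dot B&=K^{1/2}J^{1/2}\tilde\chi J^{1/2}K^{1/2}.\end{aligned}\tag{12}$$

The rate $\dot P$ slightly overestimates $Y^\top Y$. The rate $\dot Q$ slightly underestimates $X^\top X$, except in directions where $X$ is nearly degenerate. The rate $\dot B$ adds curvature in those directions.

Let $\nu=\operatorname{tr}(\tilde\chi J)$. Since $JM\preceq J$, the rates (12) satisfy

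$$\operatorname{tr}(\dot BK^{-1})=\nu,\qquad\operatorname{tr}(\dot B\Sigma)\le\nu,\qquad\dot Q=\Sigma-K^{-1}+K^{-1/2}JK^{-1/2}.\tag{13}$$

They also satisfy (11). This is clear for $\dot P$. Next, $\operatorname{tr}\dot Q\le\operatorname{tr}\Sigma\le1-\theta+k\eta\le1$, because $\theta\ge1/(4D)$. Finally, $\eta\operatorname{tr}\dot B\le\nu\le\operatorname{tr}\tilde\chi\le D^2$.

The right sides of (12) are continuous in $(s,P_s,Q_s,B_s,P_1,Q_1)$. Indeed, the saddle point is continuous in the inputs and the sets, by uniqueness and compactness. Moreover, Gaussian integration by parts shows that $\mathbb E\chi_Y$ is the symmetric part of $\mathbb E[Y^\top H](Q_s+\eta I)^{-1/2}$.

The paths satisfying (11) form a convex set that is compact in the uniform norm. Integrating the right sides of (12) maps this set continuously into itself. By Schauder's theorem the map has a fixed point, which is a continuously differentiable solution of (12). We use this path from now on.

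*Step 2: the Gram matrices concentrate.* Fix $s$. By Lemma 10(i), both $XK^{1/2}$ and $\sqrt{\kappa_s}\,Y$ are $(3/\sqrt{\kappa_s})$-Lipschitz functions of $(G,\Gamma,H)$. For a unit vector $u$, the same is true of $|XK^{1/2}u|$ and $\sqrt{\kappa_s}\,|Yu|$.

Put $b=\kappa_0+2D^6$, so that $b\ge\|K\|\ge\kappa_s$. These two functions and their root mean squares are $\sqrt b$-Lipschitz in $u$. Take a $(1/b)$-net of the unit sphere with at most $(3b)^k$ points, and let $z^2=2\ln(4D(3b)^k)$.

A union bound gives an event $\mathcal E$ of probability at least $1-1/D$ on which, for every unit $u$, each function is within $(3z+5)/\sqrt{\kappa_s}$ of its root mean square. Since $z^2\le ck(\ln D+\ln c_0)$, this distance is at most $\sqrt\theta$ when $c_0$ is large enough.

For $x\ge0$ we have $(x-\sqrt\theta)_+^2\ge(1-\theta)x^2-1$ and $(x+\sqrt\theta)^2\le(1+\theta)x^2+2$. So on $\mathcal E$,

$$X^\top X\succeq(1-\theta)\Sigma_X-K^{-1},\qquad Y^\top Y\preceq\dot P .$$

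By (13), the first inequality says that $\dot Q-X^\top X\preceq K^{-1/2}JK^{-1/2}+\eta I$. Off $\mathcal E$ we use $0\preceq\chi_X,\chi_Y\preceq DI$, together with $|Y|\le1$ and $\operatorname{tr}\dot Q\le1$. We obtain

$$\mathbb E\operatorname{tr}\big(\chi_X(Y^\top Y-\dot P)\big)\le1,\qquad\mathbb E\operatorname{tr}\big(\chi_Y(\dot Q-X^\top X)\big)\le\nu+2.\tag{14}$$

*Step 3: the derivative.* For $s<1$ the input $(\hat G,a,h)$ has a Gaussian density, and $\Phi$ has a Lipschitz gradient. Differentiate $\phi$, using Gaussian integration by parts for the covariances and the envelope theorem for $K$ and $\sigma$. This gives

$$2\phi'=\mathbb E\Big[-\sum_{i,j}\frac{\partial^2\Phi}{\partial\hat G_{ij}^2}-\operatorname{tr}(\chi_X\dot P)+\operatorname{tr}(\chi_Y\dot Q)\Big]+\operatorname{tr}(\dot B\Sigma_X)+\kappa(\operatorname{tr}\Sigma_X-\operatorname{tr}\Sigma_Y).$$

By (10) and (14), the expectation is at most $\nu+4$. Since $\Sigma_X\preceq2\Sigma$, we have $\operatorname{tr}(\dot B\Sigma_X)\le2\nu$. Also, by (12) and (13),

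$$\operatorname{tr}\Sigma_X\le\operatorname{tr}\dot Q+\theta+\frac k{\kappa_s},\qquad\operatorname{tr}\Sigma_Y\ge\operatorname{tr}\dot P-\theta-\frac{2k}{\kappa_s}.$$

Therefore

$$2\phi'\le\kappa(\operatorname{tr}\dot Q-\operatorname{tr}\dot P)+3\nu+4+\frac{\kappa(\kappa_0+3k)}{\kappa_s}.$$

The term $\nu$ may be large at a given time, but its integral is small. By (13), $\nu\le\frac d{ds}\ln\det K_s$, so

$$\int_0^1\nu\,ds\le k\ln(1+2D^6)\le7k\ln D .$$

Also $\int_0^1(\kappa/\kappa_s)\,ds\le\ln(1+\kappa)$. As $\phi$ is continuous on $[0,1]$,

$$\phi(1)-\phi(0)\le\frac\kappa2(\operatorname{tr}Q-\operatorname{tr}P)+c\,k\ln D\,\ln(2+\kappa).\tag{15}$$

*Step 4: the endpoints.* At $s=0$, the extra terms are bounded on the unit balls, and

$$\phi(0)\le\mathbb E\Psi+\frac{\kappa_0}2+\sqrt\eta\,\mathbb E|H|\le\mathbb E\Psi+\frac{\kappa_0}2+1.$$

At $s=1$ the problem splits into a minimum over $X$ and a maximum over $Y$. We have $K_1\succeq\kappa I$ and $\kappa_1=\kappa+\kappa_0$. By Jensen's inequality, removing $\eta I$ from the covariance of $h$ can only lower the expected maximum. Thus

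$$\phi(1)\ge\alpha+\beta+\frac\kappa2(\operatorname{tr}Q-\operatorname{tr}P)-\frac{\kappa_0}2 .$$

Combining these two bounds with (15) proves the theorem. ∎

It remains to prove the lemma.

**Proof of Lemma 10.** The objective is strongly convex in $X$ and strongly concave in $Y$. So it has a unique saddle point, and the envelope theorem gives the gradient. The saddle point is characterised by

$$\langle\hat GY+a+XK,\ \tilde X-X\rangle+\langle\sigma Y-\hat G^\top X-h,\ \tilde Y-Y\rangle\ge0\tag{16}$$

for all $\tilde X\in\mathcal X$ and $\tilde Y\in\mathcal Y$.

Take two inputs with the same $\hat G$, test (16) for each at the other's saddle point, and add. The terms containing $\hat G$ cancel, leaving

$$|(X-X')K^{1/2}|^2+\sigma|Y-Y'|^2\le-\langle a-a',X-X'\rangle+\langle h-h',Y-Y'\rangle.\tag{17}$$

By Cauchy–Schwarz, this proves (i) when $\hat G=\hat G'$.

In general, (16) shows that the saddle point $(X',Y')$ for the input $(\hat G+E,a',h')$ is also the saddle point for

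$$(\hat G,\ a'+EY',\ h'+E^\top X').\tag{18}$$

Since $|(EY',E^\top X')|\le\sqrt2|E|$, part (i) follows.

By Rademacher's theorem, the saddle point is differentiable at almost every input. Let $\mathcal J$ be its derivative in $(a,h)$. By (17), $\|\mathcal J\|\le1/\sigma$, and $-\partial_aX$ and $\partial_hY$ are nonnegative as quadratic forms. This gives the bounds on $\chi_X$ and $\chi_Y$.

By (18), the derivative of the saddle point in the direction $E$ of $\hat G$ is $\mathcal J(EY,E^\top X)$. Therefore

$$\frac{\partial^2\Phi}{\partial\hat G_{ij}^2}=\langle v_{ij},\mathcal Jv_{ij}\rangle,\qquad v_{ij}=(e_ie_j^\top Y,\ e_je_i^\top X).$$

Sum over $i$ and $j$. The two diagonal blocks of $\mathcal J$ contribute $-\operatorname{tr}(\chi_XY^\top Y)+\operatorname{tr}(\chi_YX^\top X)$. Writing $X_l$ and $Y_l$ for columns and regrouping the indices, the block $\partial_hX$ contributes

$$\sum_{l,l'\le k}\big\langle X_{l'}e_l^\top,\ \partial_hX[Y_le_{l'}^\top]\big\rangle .$$

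Its absolute value is at most $\sigma^{-1}\sum_{l,l'}|X_{l'}||Y_l|\le k/\sigma$. The block $\partial_aY$ is bounded in the same way, which gives (10). ∎

## 5. Examples

### 5.1. Orthonormal data

Split $m$ orthonormal points equally among $L$ classes. Their projections are independent Gaussian vectors, so this is the multiclass form of the problem of Cover (1965).

The classes are interchangeable. Up to isometry, $C_{S,0}$ is a product of $m$ copies of the cone generated by $e_2-e_1,\dots,e_L-e_1$. The polar of that cone is $\{w:w_1\ge w_y\text{ for all }y\}$. Theorem 9 gives

$$\Delta(C_{S,0})=\frac m{L-1}\ \mathbb E\min_{z\in\mathbb R}\Big[(\xi_1-z)^2+\sum_{y=2}^L(\xi_y-z)_+^2\Big],$$

where $\xi\in\mathbb R^L$ is standard Gaussian.

For $L=3$ the factor cone is a planar wedge of angle $\pi/3$, whose statistical dimension is $5/6$. Hence $\Delta=5m/12$, as stated in Section 2. The one-parameter method needs about $5m/6$ projections on the same data.

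### 5.2. Width of the transition

For $L=2$ the formula gives $\Delta=m/2$. Cover's count of separable labellings shows that $N-1$ is then binomial with parameters $m-1$ and $1/2$. Its standard deviation has order $\sqrt\Delta$, so the power of $\Delta$ in (5) is optimal.

## 6. Conclusion

We have shown that every multiclass dataset has a threshold for keeping its separability, or a given margin, under random projection, and that this threshold is the matrix dimension of a cone built from the data. Earlier bounds gave a sufficient number of projections in terms of the margin and the number of points. The matrix dimension gives the necessary number as well. Theorem 7 makes no use of labels, so it applies whenever one Gaussian matrix acts on all columns of a matrix that lies in a closed convex cone.

The error term in (5) is of lower order than $\Delta$ once $\Delta$ is large compared with $k^4\ln^2(3dk)\ln^2(2+\Delta)$. We have not determined its best dependence on the number of classes, or whether the logarithms can be removed, as they can for two classes. The theorem therefore leaves open the case in which the number of classes is comparable to the number of projections.
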